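\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A short convergence proof for distributed subgradient descent]
{A short convergence proof for distributed subgradient descent over time-varying directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we give a short proof of the theorem of Choi, Kim and Yun \cite{CKY} that decentralized subgradient descent with time-varying row-stochastic matrices and agent-dependent step-sizes converges to a minimizer. We add two elementary inequalities to obtain one nonincreasing quantity, from which boundedness, consensus and convergence all follow. The proof needs no ergodicity theory, no decay estimate for matrix products, no growth bound for the iterates and no auxiliary convergence lemma. It also works under strictly weaker conditions on the step-sizes.
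\end{abstract}

\maketitle

\section{Introduction}
We study a network of $N$ agents, the $i$-th of which holds a private convex cost $f_i:\mathbb R^d\to\mathbb R$. Their common task is the problem
\begin{equation}\label{opt}
\mbox{minimize}\quad f(x):=\sum_{i=1}^N f_i(x)\quad\mbox{over}\quad x\in\mathbb R^d.
\end{equation}
In the method of Nedi\'c and Ozdaglar \cite{NO}, every agent averages the estimates it receives and takes a subgradient step for its own cost:
\begin{equation}\label{frame}
x_i(t+1)=\sum_{j=1}^N p_{ij}(t)x_j(t)-\delta_i(t)g_i(t),\qquad g_i(t)\in\partial f_i(x_i(t)),\quad t\geq0.
\end{equation}
Here $P(t)=(p_{ij}(t))$ is row-stochastic and $\delta_i(t)\geq0$.

The classical analysis of \eqref{frame} concerns doubly stochastic matrices and a common step-size. For directed graphs, Nedi\'c and Olshevsky \cite{NO2} introduced the subgradient-push method, while Lou et al.\ \cite{LHXSJ} and Mai and Abed \cite{MA} compensated for the imbalance of the graph by agent-dependent step-sizes. Choi, Kim and Yun \cite{CKY} showed that the algorithms of \cite{JKJJ,MA,NO2} are all instances of \eqref{frame}. Their main theorem, recalled below as Theorem \ref{TCKY}, gives the convergence of \eqref{frame} to a solution of \eqref{opt} when the step-sizes are matched to the absolute probability vectors $\pi(t)$ of the matrices. Lin and Liu \cite{LL} later used these vectors to obtain convergence rates for push-sum methods.

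The only proof of the theorem in full generality that we know of is the one in \cite{CKY}. Like the analyses of special cases in \cite{LL,NO2}, it first shows that long matrix products approach rank one geometrically, and then estimates the convolution of this rate with the step-sizes. It goes on to bound the growth of the iterates, and it ends by quoting a convergence lemma of Robbins--Siegmund type.

This paper has two aims. The first is to remove these stages. Let $\bar x(t)=\sum_i\pi_i(t)x_i(t)$, let $D(t)$ be the largest distance from an agent to $\bar x(t)$, and let $T$ be a number of steps over which the products of the matrices are positive. We show that for every minimizer $u$ the quantity
\begin{equation}\label{intro-E}
\sqrt{1+|\bar x(t)-u|^2}+\sum_{s=t}^{t+T-1}D(s)^2+\big(\mbox{tail of a convergent series}\big)
\end{equation}
is nonincreasing, and we read off the theorem from this fact. The second term loses a fixed fraction of $D(t)^2$ at each step. This pays for the error caused by disagreement, so consensus does not have to be proved beforehand. The first term grows only linearly in $\bar x(t)$, so the error caused by mismatched step-sizes does not depend on the size of the iterates. Table \ref{tab} compares the two proofs.

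\begin{table}[ht]
\centering
\caption{\bf Ingredients of the proof in \cite{CKY} and their replacements}\label{tab}
\begin{tabular}{|p{7.3cm}|p{4.3cm}|}
\hline
In \cite{CKY} & In this paper\\
\hline
Results of Kolmogorov, Dobrushin and Chatterjee--Seneta; geometric decay of products (Section 3, Lemma 4.2) & The identity \eqref{key}\\
\hline
Three convolution estimates (Lemma 6.1) & $2\sigma D\leq\frac\eta2D^2+\frac2\eta\sigma^2$\\
\hline
Growth bound $O(\sqrt t)$ (Lemma 6.2) & Not needed\\
\hline
One-step inequality (Lemma 6.3) & Lemma \ref{LV}\\
\hline
Convergence lemma quoted from \cite{NO2} (Lemma 6.4) & Monotonicity of \eqref{intro-E}\\
\hline
\end{tabular}
\end{table}

The second aim is to record what the shorter argument gives in addition. Plain square-summability of the step-sizes is enough, and the weight $\sqrt t$ in the matching condition of \cite{CKY} can be deleted (Theorem \ref{Tmain}).

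The individual devices have precedents. Following a weighted average of the agents goes back to \cite{TBA}, and the subgradient computation in Lemma \ref{LV} is the usual one, as in \cite{CKY,NO2}. The identity \eqref{key} is the minorization argument of Markov and Doeblin; see \cite[Lemma 3]{NOR} for a variant. Summing over a window to turn a $T$-step decrease into a one-step decrease is a standard Lyapunov construction \cite{GGLW}, and Alghunaim \cite{Al} uses accumulated future disagreement in this spirit for gradient tracking. Absorbing cross terms into the dissipated disagreement is also common; see \cite[Proposition 4]{WYD} for strongly convex costs and a fixed symmetric matrix. The function $\sqrt{1+r^2}$ is the familiar pseudo-Huber smoothing of $|r|$, and restarting at a cluster point is the usual end of a Fej\'er-type argument \cite{Co}. Our contribution is the combination \eqref{intro-E} and the resulting proof.

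\medskip
{\bf Notation.} The following conventions are used below.
\begin{itemize}
\item We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\|\cdot\|_1$ for the $\ell^1$ norm. The symbol $\|\cdot\|$ is used where the choice of norm is immaterial.
\item We put $\Delta(t):=\operatorname{diag}(\delta_1(t),\dots,\delta_N(t))$ and $\delta(t):=\max_i\delta_i(t)$.
\item For $s>t$ we put $P(s,t):=P(s-1)\cdots P(t)$, and $P(t,t)$ is the identity matrix $I_N$. The same notation applies to other sequences of matrices.
\end{itemize}

Section 2 recalls absolute probability vectors. Section 3 states the theorem of \cite{CKY} and its stronger form, and Section 4 applies the latter to push-sum algorithms. The proof is in Section 5.

\section{Absolute probability vectors of row-stochastic matrices}
In this section, we recall the one notion from the theory of Markov chains that enters the statement of the theorem.

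\begin{defn}\mbox{~}
\begin{enumerate}
\item A \textit{probability vector} has nonnegative entries with sum $1$. A square matrix is \textit{row-stochastic} if its rows are probability vectors, and \textit{column-stochastic} if its columns are.
\item Probability vectors $\{\pi(t)\}_{t\geq0}$ are \textit{absolute probability vectors} for the row-stochastic matrices $\{P(t)\}_{t\geq0}$ if
\begin{equation}\label{apv}
\pi(t+1)^\top P(t)=\pi(t)^\top,\quad t\geq0.
\end{equation}
\end{enumerate}
\end{defn}

\begin{rem}\label{Rpi}
Our proof works with any such vectors and uses only \eqref{apv}. For completeness, we recall why they exist \cite{Ko} and when they are unique. The first rows of the matrices $P(n,t)$ satisfy \eqref{apv} for $t<n$, and a diagonal subsequence as $n\to\infty$ gives existence. Suppose next that all entries of every $P(t+T,t)$ are at least $\eta>0$. The difference $v$ of two solutions has zero sum, so the relation $v(t)^\top=v(t+T)^\top P(t+T,t)$ remains true when $\eta$ is subtracted from each entry of the matrix. Hence $\|v(t)\|_1\leq(1-N\eta)\|v(t+T)\|_1$, and taking the supremum over $t$ gives $v=0$.
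\end{rem}

\section{Conditions for convergence to a minimizer}
In this section, we state the main theorem and compare its hypotheses with those of \cite{CKY}. Throughout the paper the costs satisfy the same assumptions as in \cite{CKY}:
\begin{enumerate}
\item Every $f_i:\mathbb R^d\to\mathbb R$ is convex, and there is $L>0$ such that $|g|\leq L$ for all $g\in\partial f_i(z)$, $z\in\mathbb R^d$ and $1\leq i\leq N$.
\item The function $f$ attains its minimum.
\end{enumerate}
A finite convex function has a subgradient at every point, so each $f_i$ is $L$-Lipschitz. Given absolute probability vectors, we define the effective step-sizes and their mismatch by
\[
\alpha_i(t):=\pi_i(t+1)\delta_i(t),\qquad \varepsilon(t):=\max_{i,j}|\alpha_i(t)-\alpha_j(t)|.
\]
In this notation the conditions of \cite{CKY} read as follows.
\begin{itemize}
\item $(\mathcal A1)$: The nonzero entries of the row-stochastic matrices $P(t)$ have a common lower bound $p^+>0$, and for some $T\in\mathbb N$ all entries of $P(t+T,t)$ are positive for every $t\geq0$.
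\item $(\mathcal A2)$: $\delta_i(t)\geq0$ and $\sum_{t\geq0}\|\Delta(t)\|\sup_{\ell\geq t}\|\Delta(\ell)\|<\infty$.
\item $(\mathcal A3)$: $\sum_{t\geq0}\|\Delta(t)\pi(t+1)\|=\infty$ and $\sum_{t\geq0}\sqrt t\,\varepsilon(t)<\infty$.
\end{itemize}

\begin{thm}[{\cite[Theorem 4.1]{CKY}}]\label{TCKY}
Under $(\mathcal A1)$--$(\mathcal A3)$, the sequences $x_1(t),\dots,x_N(t)$ generated by \eqref{frame} converge to one and the same minimizer of $f$.
\end{thm}

We prove this under the following conditions.
\begin{itemize}
\item $(\mathcal B1)$: The matrices $P(t)$ are row-stochastic, and for some $T\in\mathbb N$ and $\eta\in(0,1]$ all entries of $P(t+T,t)$ are at least $\eta$ for every $t\geq0$.
\item $(\mathcal B2)$: $\delta_i(t)\geq0$ and $\sum_{t\geq0}\delta(t)^2<\infty$.
\item $(\mathcal B3)$: $\sum_{t\geq0}\sum_i\alpha_i(t)=\infty$ and $\sum_{t\geq0}\varepsilon(t)<\infty$.
\end{itemize}

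\begin{thm}\label{Tmain}
Under $(\mathcal B1)$--$(\mathcal B3)$, the sequences $x_1(t),\dots,x_N(t)$ generated by \eqref{frame} converge to one and the same minimizer of $f$.
\end{thm}

The next lemma shows that Theorem \ref{Tmain} contains Theorem \ref{TCKY}.

\begin{lem}\label{LAB}
Conditions $(\mathcal A1)$--$(\mathcal A3)$ imply $(\mathcal B1)$--$(\mathcal B3)$.
\end{lem}
\begin{proof}
A positive entry of $P(t+T,t)$ is at least a product of $T$ nonzero entries of the factors, so $(\mathcal B1)$ holds with $\eta=(p^+)^T$. The other two conditions follow from the equivalence of norms, since $\|\Delta(t)\|\leq\sup_{\ell\geq t}\|\Delta(\ell)\|$, $\|\Delta(t)\pi(t+1)\|_1=\sum_i\alpha_i(t)$, and $\sqrt t\geq1$ for $t\geq1$.
\end{proof}

The following example shows that both step-size conditions have been strictly weakened, and that the summability of $\varepsilon(t)$ cannot be dropped.

\begin{exm}
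Let $N=2$ and $p_{ij}(t)\equiv\frac12$, so that $\pi_i(t)\equiv\frac12$.

(1) Let $\delta_1=\delta_2=\delta$, where $\delta(2^k)=1/k$ for $k\geq1$ and $\delta(t)=1/(t+1)$ otherwise. Then $(\mathcal B1)$--$(\mathcal B3)$ hold. However, the block $2^{k-1}<t\leq2^k$ contributes at least $1/(3k)$ to $\sum_t\delta(t)\sup_{\ell\geq t}\delta(\ell)$, so $(\mathcal A2)$ fails.

(2) Let $\delta_1(t)=1/(t+1)$ and $\delta_2(t)=\delta_1(t)+2b(t)$, where $b(t)\geq0$ is square-summable. Then $\varepsilon(t)=b(t)$. For $b(t)=(t+1)^{-3/2}$, conditions $(\mathcal B1)$--$(\mathcal B3)$ hold and $(\mathcal A3)$ fails. On the other hand, for $d=1$, $f_1(x)=x$ and $f_2(x)=-x$, the mean of the two agents increases by exactly $b(t)$ at step $t$. It therefore diverges whenever $\sum_tb(t)=\infty$.
\end{exm}

\section{Application of the main theorem to push-sum algorithms}
The convergence results in \cite[Section 5]{CKY} are deduced there from Theorem \ref{TCKY}. In this section, we illustrate Theorem \ref{Tmain} on the two push-sum algorithms among them, with step-sizes that need not be monotone. The changes of variables are those of \cite[Section 2]{CKY}.

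\begin{cor}
Let $A(t)=(a_{ij}(t))$ be column-stochastic matrices without zero rows, and suppose that for some $T\in\mathbb N$ and $\kappa>0$ all entries of every $A(t+T,t)$ are at least $\kappa$. Let $\theta(t)\geq0$ satisfy $\sum_t\theta(t)=\infty$ and $\sum_t\theta(t)^2<\infty$. Let $y_i(0)>0$ and $y_i(t+1)=\sum_ja_{ij}(t)y_j(t)$, and let $w_i(t)$ follow one of the two recursions
\begin{align}
w_i(t+1)&=\sum_{j=1}^Na_{ij}(t)w_j(t)-\theta(t)g_i(t),\label{ps1}\\
w_i(t+1)&=\sum_{j=1}^Na_{ij}(t)\big(w_j(t)-\theta(t)g_j(t)\big),\label{ps2}
\end{align}
where $g_i(t)\in\partial f_i(w_i(t)/y_i(t))$. Then the ratios $w_i(t)/y_i(t)$ converge to a common minimizer of $f$.
\end{cor}
\begin{proof}
The $y_i(t)$ are positive, their sum $m$ is constant, and $y_i(t)\geq\kappa m$ for $t\geq T$. Hence $\mu:=\inf_{i,t}y_i(t)>0$. In the case \eqref{ps1}, the ratios $x_i=w_i/y_i$ satisfy \eqref{frame} with
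\[
p_{ij}(t)=\frac{a_{ij}(t)y_j(t)}{y_i(t+1)},\qquad\delta_i(t)=\frac{\theta(t)}{y_i(t+1)},
\]
and $\pi_i(t)=y_i(t)/m$ satisfies \eqref{apv}. The entries of $P(t+T,t)$ are at least $\kappa\mu/m$, and we have $\delta(t)\leq\theta(t)/\mu$ and $\alpha_i(t)=\theta(t)/m$. Thus Theorem \ref{Tmain} applies.

The recursion \eqref{ps2} is obtained by running \eqref{ps1} with the matrices $I_N,A(0),I_N,A(1),\dots$ and the step-sizes $\theta(0),0,\theta(1),0,\dots$, and keeping the even times. These data satisfy the hypotheses with $2T$ in place of $T$.
\end{proof}

\section{Proof of Theorem \ref{Tmain}}
In this section, we assume $(\mathcal B1)$--$(\mathcal B3)$, prove two inequalities, and add them. We set
\begin{align*}
\bar x(t)&:=\sum_{i=1}^N\pi_i(t)x_i(t),& D(t)&:=\max_i|x_i(t)-\bar x(t)|,\\
\alpha(t)&:=\min_i\alpha_i(t),&\sigma(t)&:=L\sum_{s=t}^{t+T-1}\delta(s).
\end{align*}
By $(\mathcal B2)$ we have $\sum_t\sigma(t)^2<\infty$. Since $0\leq\alpha_i(t)-\alpha(t)\leq\varepsilon(t)$, condition $(\mathcal B3)$ gives $\sum_t\alpha(t)=\infty$. Averaging \eqref{frame} with the weights $\pi_i(t+1)$ and using \eqref{apv}, we find
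\begin{equation}\label{mean}
\bar x(t+1)=\bar x(t)-\sum_{i=1}^N\alpha_i(t)g_i(t),\qquad\mbox{where}\quad\sum_{i=1}^N\alpha_i(t)\leq\delta(t).
\end{equation}

\begin{lem}\label{LD}
For all $t\geq0$,
\[
D(t+T)^2\leq(1-\eta)D(t)^2+\frac4\eta\sigma(t)^2.
\]
\end{lem}
\begin{proof}
Write $P(t+T,t)=(q_{ij})$. Because $\sum_j\pi_j(t)(x_j(t)-\bar x(t))=0$, we have
\begin{equation}\label{key}
\sum_{j=1}^Nq_{ij}x_j(t)-\bar x(t)=\sum_{j=1}^N\big(q_{ij}-\eta\pi_j(t)\big)\big(x_j(t)-\bar x(t)\big).
\end{equation}
The coefficients on the right are nonnegative and have sum $1-\eta$, so this vector has norm at most $(1-\eta)D(t)$. The subgradient terms in \eqref{frame} at time $s$ have norm at most $L\delta(s)$, and later averaging preserves this bound. Hence $x_i(t+T)$ lies within $\sigma(t)$ of $\sum_jq_{ij}x_j(t)$. By \eqref{mean}, $\bar x(t+T)$ lies within $\sigma(t)$ of $\bar x(t)$. Therefore
\[
D(t+T)\leq(1-\eta)D(t)+\eta\cdot\frac{2\sigma(t)}{\eta},
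\]
and the convexity of $r\mapsto r^2$ gives the claim.
\end{proof}

\begin{lem}\label{LV}
For $u\in\mathbb R^d$, let $V_u(t):=\sqrt{1+|\bar x(t)-u|^2}$. Then for all $t\geq0$,
\[
V_u(t+1)\leq V_u(t)-\alpha(t)\frac{f(\bar x(t))-f(u)}{V_u(t)}+NL\varepsilon(t)+2\sigma(t)D(t)+\frac{\sigma(t)^2}{2}.
\]
\end{lem}
\begin{proof}
We omit the argument $t$. Since $g_i\in\partial f_i(x_i)$, $|g_i|\leq L$ and $f_i$ is $L$-Lipschitz,
\[
\langle g_i,\bar x-u\rangle\geq f_i(x_i)-f_i(u)-LD\geq f_i(\bar x)-f_i(u)-2LD.
\]
We multiply by $\alpha_i=\alpha+(\alpha_i-\alpha)$ and sum over $i$. Using $f_i(\bar x)-f_i(u)\geq-LV_u$ and $L\sum_i\alpha_i\leq\sigma$, we get
\[
\sum_{i=1}^N\alpha_i\langle g_i,\bar x-u\rangle\geq\alpha\big(f(\bar x)-f(u)\big)-NL\varepsilon V_u-2\sigma D.
\]
Together with \eqref{mean}, this yields
\begin{align*}
2V_u\cdot\big(V_u(t+1)-V_u\big)&\leq V_u(t+1)^2-V_u^2\\
&=-2\sum_{i=1}^N\alpha_i\langle g_i,\bar x-u\rangle+\Big|\sum_{i=1}^N\alpha_ig_i\Big|^2\\
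&\leq-2\alpha\big(f(\bar x)-f(u)\big)+2NL\varepsilon V_u+4\sigma D+\sigma^2.
\end{align*}
It remains to divide by $2V_u$ and use $V_u\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
For any minimizer $u$ of $f$, define
\[
E_u(t):=V_u(t)+\sum_{s=t}^{t+T-1}D(s)^2+\sum_{s=t}^\infty\Big(NL\varepsilon(s)+\frac7\eta\sigma(s)^2\Big),
\]
which is finite by $(\mathcal B2)$ and $(\mathcal B3)$. We add Lemmas \ref{LD} and \ref{LV}, and use $2\sigma D\leq\frac\eta2D^2+\frac2\eta\sigma^2$ and $\frac12\leq\frac1\eta$. The result is
\begin{equation}\label{main}
E_u(t)-E_u(t+1)\geq\frac\eta2D(t)^2+\alpha(t)\frac{f(\bar x(t))-\min f}{V_u(t)}\geq0.
\end{equation}
In particular $V_u(t)\leq E_u(0)$, so $\bar x(t)$ is bounded. Summing \eqref{main} then gives
\[
\sum_{t=0}^\infty D(t)^2\leq\frac2\eta E_u(0),\qquad\sum_{t=0}^\infty\alpha(t)\big(f(\bar x(t))-\min f\big)\leq E_u(0)^2.
\]
Hence $D(t)\to0$, and $\liminf_{t\to\infty}f(\bar x(t))=\min f$ because $\sum_t\alpha(t)=\infty$. By boundedness and the continuity of $f$, a subsequence of $\bar x(t)$ converges to a minimizer $x^*$.

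Now take $u=x^*$. The last two terms of $E_{x^*}(t)$ tend to $0$, so $E_{x^*}(t)\to1$ along this subsequence. By \eqref{main} the sequence $E_{x^*}(t)$ is nonincreasing, so the whole sequence tends to $1$. Since $1\leq V_{x^*}(t)\leq E_{x^*}(t)$, we obtain $\bar x(t)\to x^*$. Finally,
\[
|x_i(t)-x^*|\leq D(t)+|\bar x(t)-x^*|\to0,\quad1\leq i\leq N.
\]
This proves Theorem \ref{Tmain} and, by Lemma \ref{LAB}, Theorem \ref{TCKY}.
\end{proof}

\begin{thebibliography}{20}

\bibitem{Al} S. A. Alghunaim, Stochastic gradient tracking over time-varying networks: one-step Lyapunov analysis. arXiv:2608.16271 (2026).

\bibitem{CKY} W. Choi, D. Kim, and S.-B. Yun, A unified framework for distributed optimization algorithms over time-varying directed graphs. arXiv:2108.02132 (2021).

\bibitem{Co} P. L. Combettes, Quasi-Fej\'erian analysis of some optimization algorithms. In \textit{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, Elsevier, 115--152 (2001).

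\bibitem{GGLW} R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth, An alternative converse Lyapunov theorem for discrete-time systems. \textit{Systems Control Lett.} {\bf70}, 49--59 (2014).

\bibitem{JKJJ} B. Johansson, T. Keviczky, M. Johansson, and K. H. Johansson, Subgradient methods and consensus algorithms for solving convex optimization problems. In \textit{Proc. 47th IEEE Conference on Decision and Control} (2008).

\bibitem{Ko} A. Kolmogoroff, Zur Theorie der Markoffschen Ketten. \textit{Math. Ann.} {\bf112}, 155--160 (1936).

\bibitem{LL} Y. Lin and J. Liu, An analysis tool for push-sum based distributed optimization. arXiv:2304.09443 (2023).

\bibitem{LHXSJ} Y. Lou, Y. Hong, L. Xie, G. Shi, and K. H. Johansson, Nash equilibrium computation in subnetwork zero-sum games with switching communications. arXiv:1312.7050 (2013).

\bibitem{MA} V. S. Mai and E. H. Abed, Distributed optimization over weighted directed graphs using row stochastic matrix. In \textit{Proc. American Control Conference}, 7165--7170 (2016).

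\bibitem{NO2} A. Nedi\'c and A. Olshevsky, Distributed optimization over time-varying directed graphs. \textit{IEEE Trans. Autom. Control} {\bf60}(3), 601--615 (2015).

\bibitem{NOR} A. Nedi\'c, A. Olshevsky, and M. G. Rabbat, Network topology and communication-computation tradeoffs in decentralized optimization. \textit{Proc. IEEE} {\bf106}(5), 953--976 (2018); arXiv:1709.08765.

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization. \textit{IEEE Trans. Autom. Control} {\bf54}(1), 48--61 (2009).

\bibitem{TBA} J. Tsitsiklis, D. Bertsekas, and M. Athans, Distributed asynchronous deterministic and stochastic gradient optimization algorithms. \textit{IEEE Trans. Autom. Control} {\bf31}(9), 803--812 (1986).

\bibitem{WYD} H. Wu, C. Yin, and Y. Dai, Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods. arXiv:2612.01916 (2026).

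\end{thebibliography}
\end{document}
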